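\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\tA}{\tilde{\mathfrak{A}}}
\newcommand{\tB}{\tilde{\mathcal{B}}}
\newcommand{\tC}{\tilde{\mathcal{C}}}
\newcommand{\tT}{\tilde{\mathfrak{T}}}
\newcommand{\tX}{\tilde{\mathcal{X}}}
\newcommand{\bL}{\mathbf{L}}
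\newcommand{\bK}{\mathbf{K}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\la}{\lambda}

\title[Volterra equations with delays]{A direct approach to integro-differential Volterra equations with delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorems of El Kadiri, Hadd and Bounit on linear integro-differential systems with state, input and output delays. The main operator $A$ generates a strongly continuous semigroup on a Banach space, and the memory term is $a\ast Ax$ with a scalar kernel $a\in W^{1,p}(\R_+)$. The delays are Stieltjes integrals over $[-r,0]$ with respect to operator functions of bounded variation that are continuous at zero. We show that the associated operator matrix is a generator and that the system is regular in the Salamon--Weiss sense. Both facts come from one Neumann series for the unknown $\dot x-Ax$, without any perturbation or feedback theorem. We also recover the variation of constants formula and the description of the spectrum in the open right half-plane. The proof works for $1\le p<\infty$.
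\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

Evolution equations with memory and evolution equations with delay can both be written as Cauchy problems on product spaces, see \cite{Miller}, \cite{BP} and \cite[Sections VI.6 and VI.7]{EN}. This paper deals with a system in which the two effects occur together:
\begin{equation}\label{system}
\begin{cases}
\dot x(t)=Ax(t)+\displaystyle\int_0^t a(t-s)Ax(s)\,ds+Lx_t+Ku_t+f(t),& t\ge0,\\
x(0)=\xi,\quad x_0=\varphi,\quad u_0=\psi,\\
y(t)=Cx_t+Du_t,& t\ge 0.
\end{cases}
\end{equation}
Here $x_t(\theta)=x(t+\theta)$ and $u_t(\theta)=u(t+\theta)$ for $\theta\in[-r,0]$. The functions $x,u,y$ take values in complex Banach spaces $X,U,Y$. We fix $0<r<\infty$ and $1\le p<\infty$, and assume throughout that
\begin{itemize}
\item[{\bf(A1)}] $A$ generates a strongly continuous semigroup $(T(t))_{t\ge0}$ on $X$, and $a\in W^{1,p}(\R_+,\C)$;
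\item[{\bf(A2)}] each $M\in\{L,K,C,D\}$ is a Riemann--Stieltjes integral
\[
M\eta=\int_{-r}^0 d\mu^M(\theta)\,\eta(\theta),
\]
where $\mu^M$ has bounded variation, is continuous at $0$, and takes values in $\cL(X)$, $\cL(U,X)$, $\cL(X,Y)$, $\cL(U,Y)$, respectively.
\end{itemize}
The data $w^0=(\xi,f,\varphi,\psi)$ belong to
\[
\tX:=\cX\times L^p([-r,0],U),\qquad \cX:=X\times L^p(\R_+,X)\times L^p([-r,0],X).
\]

For $a=0$, well-posedness has been obtained by renorming and dissipativity \cite{Webb} and by the Miyadera--Voigt theorem \cite{BP}. The link with regular linear systems was developed in \cite{HI,HIR}. For the equation without delays we refer to \cite{Miller,Pruss} and to \cite[Section VI.7]{EN}. A related equation, with a delay operator in place of $A$ under the convolution, is treated in \cite{Maragh}, again by the Miyadera--Voigt theorem.

The full system \eqref{system} was studied, for $1<p<\infty$, by El Kadiri, Hadd and Bounit \cite{EHB}. They proved two main theorems. First, the operator matrix $\fA_L$ of the uncontrolled equation is a generator on $\cX$ \cite[Theorem 3.3]{EHB}. Second, \eqref{system} is a regular linear system on $\tX$ \cite[Theorem 5.2]{EHB}. Their proof, which is the only one known to us, starts from the semigroup of the equation without delays and builds three further semigroups in succession. It uses the regularity of shift systems \cite{HIR}, the feedback theorem of Weiss \cite{Weiss}, a theorem on perturbations of the generator domain \cite{HMR}, the Miyadera--Voigt theorem, the representation theorem for abstract control systems, and the invariance of admissibility under perturbations.

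Our aim is to prove both theorems without these tools, and without assuming that the equation without delays is well-posed. We take $h=\dot x-Ax$ as the unknown. Then
\[
x(t)=T(t)\xi+\int_0^tT(t-s)h(s)\,ds,\qquad A\int_0^t x(s)\,ds=x(t)-\xi-\int_0^th(s)\,ds .
\]
After an integration by parts, the memory term involves $A$ only through the second of these expressions. The state equation therefore becomes
\[
h=h_0+\Gamma h,\qquad\text{where}\quad \|(\Gamma h)(t)\|\le\kappa\int_0^t\|h(s)\|\,ds,
\]
and the Neumann series solves it on every bounded interval. The other components of the state are found by translation. This gives the generator property (Theorem \ref{thm:gen}). Since the input is present from the start, the same solution gives admissibility and regularity (Theorem \ref{thm:reg}).

We also obtain the variation of constants formula of \cite[Theorems 3.4 and 5.1]{EHB} (Theorem \ref{thm:vcf}). The spectral characterization of \cite[Theorem 4.1]{EHB} is proved for all $\la$ with $\operatorname{Re}\la>0$, without the two further resolvent conditions imposed there (Theorem \ref{thm:spec}).

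The separate ingredients are classical. Removing $Ax$ from a memory term by means of the equation itself is a form of the device known as MacCamy's trick, see \cite{MacCamy} and compare \cite[Section 1]{Pruss}. Storing the memory in the forcing term goes back to Miller \cite{Miller}. Mild solutions in which the delay operator acts on $\int_0^tx_s\,ds$ are used, for instance, in \cite{Nishiguchi}, and the control operator comes from the usual lifting of boundary data \cite{Fattorini}. The spaces and operator matrices are those of \cite{EHB}. Our contribution is to reduce all of the above results to one equation for $h$ and a few direct computations.

Section \ref{sec:2} collects definitions and the two textbook facts on Cauchy problems that we use. Well-posedness is proved in Section \ref{sec:3}, the spectrum is described in Section \ref{sec:4}, and regularity is proved in Section \ref{sec:5}.

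\medskip
\noindent{\bf Notation.}
We write $(k\ast g)(t)=\int_0^tk(t-s)g(s)\,ds$, so that $1\ast g$ is the primitive of $g$ vanishing at $0$. The Laplace transform of $g$ is $\hat g$. We put $(e_\la b)(\theta)=e^{\la\theta}b$ for $\theta\in[-r,0]$. The variation measure of $\mu^M$ is $|\mu^M|$. Thus $\|M\eta\|\le\int\|\eta\|\,d|\mu^M|$ for continuous $\eta$, and $|\mu^M|(\{0\})=0$ by (A2). As in \cite{EHB}, $\la\in\rho(\cA)$ means that $\la-\cA$ maps $D(\cA)$ bijectively onto the underlying space.

If $\cA$ generates a semigroup $\cT$ on $E$, then $E_{-1}$ is the completion of $E$ for the norm $\|(\la-\cA)^{-1}\cdot\|$, $\la\in\rho(\cA)$. The extended semigroup is $\cT_{-1}$, and its generator $\cA_{-1}$ has domain $E$, see \cite[Section II.5]{EN}. The symbol $c_\tau$ denotes constants that may depend on $\tau$ but not on the data or the input.

\section{Background on mild solutions and regular linear systems}\label{sec:2}

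Let $\cA$ be a closed operator on a Banach space $E$, let $z^0\in E$, and let $g$ be locally integrable. A \emph{mild solution} of $\dot z=\cA z+g$, $z(0)=z^0$, is a continuous function $z$ such that $1\ast z$ takes values in $D(\cA)$ and
\[
z=z^0+\cA(1\ast z)+1\ast g .
\]
We use the following facts \cite[Proposition 3.1.16 and Theorem 3.1.12]{ABHN}.
\begin{itemize}
\item[{\bf(F1)}] If $\cA$ generates a strongly continuous semigroup $\cT$, then $z=\cT(\cdot)z^0+\cT\ast g$ is the unique mild solution on any interval $[0,\tau]$.
\item[{\bf(F2)}] If, for $g=0$ and every $z^0\in E$, there is a unique mild solution on $\R_+$, then $\cA$ generates a strongly continuous semigroup.
\end{itemize}
Besides $A$, two standard generators will occur, namely those of the left shifts. One is $\frac{d}{ds}$ on $L^p(\R_+,X)$, with domain $W^{1,p}(\R_+,X)$. The other acts on $L^p([-r,0],E)$, for $E=X$ or $E=U$, and is given by
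\[
Q\eta=\eta',\qquad D(Q)=\{\eta\in W^{1,p}([-r,0],E):\eta(0)=0\}.
\]

We next recall the notion of a regular triple \cite{Weiss}, in the form used in \cite{EHB}. Let $\cA$ generate $\cT$ on $E$ and let $\cB\in\cL(U,E_{-1})$. Let $\cC$ be a linear map into $Y$, defined on a subspace of $E$ containing $D(\cA)$, with $\cC_{|D(\cA)}\in\cL(D(\cA),Y)$. Put
\[
\Phi_tu:=\int_0^t\cT_{-1}(t-s)\cB u(s)\,ds,\qquad
\cC_\Lambda z:=\lim_{\la\to+\infty}\cC\la(\la-\cA)^{-1}z .
\]
The operator $\cC_\Lambda$, defined wherever the limit exists, is the \emph{Yosida extension} of $\cC$ with respect to $\cA$.

\begin{defi}\label{def:reg}
The triple $(\cA,\cB,\cC)$ is well-posed if, for every $\tau>0$,
\begin{itemize}
\item[(i)] $\Phi_\tau u\in E$ for all $u\in L^p([0,\tau],U)$ (admissibility of $\cB$);
\item[(ii)] $\|\cC\cT(\cdot)z\|_{L^p(0,\tau)}\le c_\tau\|z\|$ for all $z\in D(\cA)$ (admissibility of $\cC$);
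\item[(iii)] for $u\in W^{2,p}([0,\tau],U)$ with $u(0)=0$, the function $(\F u)(t):=\cC\Phi_tu$ is defined and satisfies $\|\F u\|_{L^p(0,\tau)}\le c_\tau\|u\|_{L^p(0,\tau)}$.
\end{itemize}
It is regular (with feedthrough zero) if, moreover, the continuous extension of $\F$ to $L^p$ satisfies $\frac1\tau\int_0^\tau(\F u)(t)\,dt\to0$ as $\tau\to0$ for every constant input $u$.
\end{defi}

Finally, we give a meaning to $Mz_t$ when $z$ is only in $L^p_{loc}([-r,\infty),E)$. For such $z$, the map $t\mapsto z_t$ is continuous in $L^p([-r,0],E)$, and
\begin{equation}\label{int-history}
\Big(\int_0^tz_s\,ds\Big)(\theta)=\int_\theta^{t+\theta}z(s)\,ds .
\end{equation}
This function of $\theta$ lies in $W^{1,p}$, has derivative $z_t-z_0$, and equals $(1\ast z)(t)$ at $\theta=0$. The next lemma is essentially known from \cite{HIR}. We prove it directly.

\begin{lem}\label{lem:delay}
Let $M$ be as in {\rm(A2)}. The map $(\bM z)(t):=Mz_t$, $t\ge0$, extends from continuous $z$ to all $z\in L^p_{loc}([-r,\infty),E)$, and
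\begin{equation}\label{delay}
\|\bM z\|_{L^p(0,\tau)}\le|\mu^M|([-r,0])\,\|z\|_{L^p(-r,\tau)},\quad
(1\ast\bM z)(t)=M\int_0^tz_s\,ds .
\end{equation}
For almost every $t\ge 0$ we have $z_t\in D(M_\Lambda)$ and $M_\Lambda z_t=(\bM z)(t)$, where the Yosida extension is taken with respect to $Q$.
\end{lem}

\begin{proof}
For continuous $z$, the estimate is Minkowski's inequality, and the identity holds because $M$ is bounded for the supremum norm. The estimate defines $\bM$ by density, and the identity passes to the limit by \eqref{int-history}.

For the last claim we may assume that $z$ has bounded support. Put
\[
\zeta_\la(\theta):=\la\int_0^\infty e^{-\la s}z(t+\theta+s)\,ds,\qquad\theta\in[-r,0].
\]
By the same density argument, $M\zeta_\la=\la\int_0^\infty e^{-\la s}(\bM z)(t+s)\,ds$. Splitting the integral for $\zeta_\la$ at $s=-\theta$ gives
\[
\zeta_\la=\la(\la-Q)^{-1}z_t+e_\la\zeta_\la(0).
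\]
If $t$ is a Lebesgue point of $z$ and of $\bM z$, then $\zeta_\la(0)\to z(t)$ and $M\zeta_\la\to(\bM z)(t)$ as $\la\to+\infty$. The claim follows because
\begin{equation}\label{Mela}
\|Me_\la\|\le\int_{[-r,0]}e^{\la\theta}\,d|\mu^M|(\theta)\longrightarrow0
\end{equation}
as $\la\to+\infty$.
\end{proof}

We write $\bL,\bK,\bC,\bD$ for the four maps so obtained.

\section{Well-posedness of the integro-differential equation with delays}\label{sec:3}

Let $w^0=(\xi,f,\varphi,\psi)\in\tX$ and $u\in L^p_{loc}(\R_+,U)$. We always extend $x$ by $\varphi$ and $u$ by $\psi$ to $[-r,0)$. Integrating the state equation once leads to the following notion.

\begin{defi}\label{def:mild}
A continuous function $x:\R_+\to X$ is a mild solution of \eqref{system} if $1\ast x$ takes values in $D(A)$, the function $q:=A(1\ast x)$ is continuous, and
\begin{equation}\label{mild}
x=\xi+q+a\ast q+1\ast(\bL x+\bK u+f).
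\end{equation}
The corresponding output is $y:=\bC x+\bD u$.
\end{defi}

Theorem \ref{thm:vcf} will show that these are exactly the mild solutions of \cite[Definition 5.1]{EHB}. The following lemma is the central step of the paper.

\begin{lem}\label{lem:key}
For every $w^0\in\tX$ and $u\in L^p_{loc}(\R_+,U)$, the system \eqref{system} has a unique mild solution. For every $\tau>0$,
\begin{equation}\label{estimate}
\sup_{0\le t\le\tau}\|x(t)\|+\|y\|_{L^p(0,\tau)}\le c_\tau\big(\|w^0\|+\|u\|_{L^p(0,\tau)}\big).
\end{equation}
\end{lem}

\begin{proof}
It suffices to work on an arbitrary interval $[0,\tau]$. Since $a=a(0)+1\ast a'$, equation \eqref{mild} reads $x=\xi+A(1\ast x)+1\ast h$, where
\begin{equation}\label{h}
h=a(0)q+a'\ast q+\bL x+\bK u+f .
\end{equation}
By (F1), this is equivalent to
\begin{equation}\label{xq}
x=T(\cdot)\xi+T\ast h,\qquad q=x-\xi-1\ast h .
\end{equation}
Moreover, for any $h\in L^p([0,\tau],X)$, the formulas \eqref{xq} define continuous functions with $q=A(1\ast x)$. So we have to show that exactly one $h$ satisfies \eqref{h} when $x$ and $q$ are given by \eqref{xq}.

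This equation has the form $h=h_0+\Gamma h$. Here $h_0$ is the right-hand side of \eqref{h} for $h=0$, so that \eqref{delay} gives
\[
\|h_0\|_{L^p(0,\tau)}\le c_\tau\big(\|w^0\|+\|u\|_{L^p(0,\tau)}\big).
\]
The linear part $\Gamma h$ is the right-hand side of \eqref{h} for $w^0=0$ and $u=0$. In that case $x$ is continuous on $[-r,\tau]$ and vanishes on $[-r,0]$. On $[0,t]$, both $\|x\|$ and $\|q\|$ are at most $(N+1)\int_0^t\|h(s)\|\,ds$, where $N:=\sup_{[0,\tau]}\|T(\cdot)\|$. Hence
\[
\|(\Gamma h)(t)\|\le\kappa\int_0^t\|h(s)\|\,ds,
\]
with $\kappa:=(N+1)\big(|a(0)|+\|a'\|_{L^1(0,\tau)}+|\mu^L|([-r,0])\big)$. By iteration, $\|\Gamma^n\|\le(\kappa\tau)^n/n!$ on $L^p([0,\tau],X)$. Thus $h=\sum_{n\ge0}\Gamma^nh_0$ is the unique solution, and $\|h\|_{L^p}\le e^{\kappa\tau}\|h_0\|_{L^p}$. The bound for $x$ now follows from \eqref{xq}, and the bound for $y$ from \eqref{delay}.
\end{proof}

We now pass to the product space. Let $\cZ$ be the closed subspace of
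\[
D(A)\times W^{1,p}(\R_+,X)\times W^{1,p}([-r,0],X)\times W^{1,p}([-r,0],U)
\]
consisting of all $z=(\xi,f,\varphi,\psi)$ with $\varphi(0)=\xi$, where $D(A)$ carries the graph norm. Define $\fA_m\in\cL(\cZ,\tX)$ and $G\in\cL(\cZ,U)$ by
\[
\fA_m\begin{pmatrix}\xi\\ f\\ \varphi\\ \psi\end{pmatrix}
:=\begin{pmatrix}A\xi+f(0)+L\varphi+K\psi\\ a(\cdot)A\xi+f'\\ \varphi'\\ \psi'\end{pmatrix},
\qquad Gz:=\psi(0).
\]
Let $\tA$ be the restriction of $\fA_m$ to $D(\tA):=\ker G$. For $U=\{0\}$ the last component disappears, and $\tA$ becomes the operator
\[
\fA_L=\begin{pmatrix}A&\delta_0&L\\ a(\cdot)A&\frac{d}{ds}&0\\ 0&0&\frac{d}{d\theta}\end{pmatrix}
\]
on $\cX$, where $\delta_0f=f(0)$.

\begin{lem}\label{lem:closed}
The graph norm of $\fA_m$ is equivalent to the norm of $\cZ$. In particular, $\tA$ is closed.
\end{lem}

\begin{proof}
Let $z=(\xi,f,\varphi,\psi)\in\cZ$ and $\fA_mz=(\xi_1,f_1,\varphi',\psi')$. The graph norm controls $\varphi$ and $\psi$ in $W^{1,p}$, and hence $L\varphi$ and $K\psi$. Integrating the second row over $[0,s]$ and adding the first, we get
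\[
\Big(1+\int_0^sa(\sigma)\,d\sigma\Big)A\xi=\xi_1-L\varphi-K\psi+\int_0^sf_1(\sigma)\,d\sigma-f(s).
\]
The scalar factor on the left is continuous and equals $1$ at $s=0$. Taking norms in $L^1([0,1],X)$ therefore shows that the graph norm controls $A\xi$. It then controls $f'=f_1-a(\cdot)A\xi$ as well. Finally, $\ker G$ is closed in the Banach space $\cZ$.
\end{proof}

\begin{prop}\label{prop:state}
For every $w^0\in\tX$ and $u\in L^p_{loc}(\R_+,U)$, there is a unique continuous function $w:\R_+\to\tX$ such that $1\ast w$ takes values in $\cZ$ and
\begin{equation}\label{boundary}
w=w^0+\fA_m(1\ast w),\qquad G(1\ast w)=1\ast u .
\end{equation}
It has the form $w(t)=(x(t),v(t),x_t,u_t)$, where $x$ is the mild solution of \eqref{system}.
\end{prop}

\begin{proof}
Write $w=(x,v,\eta,\zeta)$. For any solution of \eqref{boundary}, the function $q=A(1\ast x)$ is continuous, by Lemma \ref{lem:closed}. So fix a continuous $x$ for which $q$ is defined and continuous. We show that the last three rows of \eqref{boundary} have exactly one solution, and that the first row then becomes \eqref{mild}. The result will follow from Lemma \ref{lem:key}.

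The third row, with the boundary condition contained in $\cZ$, is
\[
\eta=\varphi+\tfrac{d}{d\theta}(1\ast\eta),\qquad \big((1\ast\eta)(t)\big)(0)=(1\ast x)(t).
\]
By \eqref{int-history}, $\eta(t)=x_t$ is a solution. The difference of two solutions vanishes by (F1) applied to $Q$. In the same way, $\zeta(t)=u_t$.

With $V:=1\ast v$, the second row is
\begin{equation}\label{row2}
v(t)=f+a(\cdot)q(t)+\tfrac{d}{ds}V(t).
\end{equation}
As $a\in W^{1,p}$, this says precisely that $t\mapsto v(t)-a(\cdot)q(t)$ is a mild solution for the generator $\frac{d}{ds}$, with initial value $f$ and forcing term $t\mapsto a'(\cdot)q(t)$. By (F1), there is exactly one such $v$. Integrating \eqref{row2} in $t$ shows that $V$ is the mild solution with initial value $0$ and forcing term $t\mapsto f+a(\cdot)q(t)$. Hence, by (F1) again,
\[
V(t)(s)=\int_s^{s+t}f(\sigma)\,d\sigma+\int_0^ta(s+t-\sigma)q(\sigma)\,d\sigma .
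\]
Both sides are continuous in $s$, so $V(t)(0)=(1\ast f+a\ast q)(t)$.

The first row is
\[
x(t)=\xi+q(t)+V(t)(0)+L\int_0^tx_s\,ds+K\int_0^tu_s\,ds .
\]
By the formula for $V(t)(0)$ and \eqref{delay}, this is \eqref{mild}.
\end{proof}

The first main result follows at once.

\begin{theorem}\label{thm:gen}
Assume {\rm(A1)} and {\rm(A2)}. Then $\tA$ generates a strongly continuous semigroup $(\tT(t))_{t\ge0}$ on $\tX$, and $\fA_L$ generates a strongly continuous semigroup on $\cX$.
\end{theorem}

\begin{proof}
For $u=0$ on $\R_+$, the solutions of \eqref{boundary} are the mild solutions of $\dot w=\tA w$, $w(0)=w^0$. So $\tA$ is a generator by Lemma \ref{lem:closed}, Proposition \ref{prop:state} and (F2). For $\fA_L$, take $U=\{0\}$.
\end{proof}

Let $R(t)\xi$ be the mild solution of \eqref{system} for $L=0$, $K=0$ and $f=0$. By Lemma \ref{lem:key}, $(R(t))_{t\ge0}$ is a strongly continuous family in $\cL(X)$. By uniqueness it commutes with $(\la-A)^{-1}$, and hence with $A$. Thus \eqref{mild} gives
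\[
R(\cdot)\xi=\xi+(1+1\ast a)\ast AR(\cdot)\xi,\qquad \xi\in D(A).
\]
This means that $R$ is the resolvent family of the equation without delays, in the sense of \cite[Section 1]{Pruss}. (For this equation, the kernel in \cite[Definition 3.1]{EHB} is to be read as $1+1\ast a$.)

\begin{theorem}\label{thm:vcf}
Assume {\rm(A1)} and {\rm(A2)}, and let $w^0\in\tX$ and $u\in L^p_{loc}(\R_+,U)$. The mild solution of \eqref{system} satisfies $x_s\in D(L_\Lambda)$ and $u_s\in D(K_\Lambda)$ for almost every $s\ge0$, and
\[
x(t)=R(t)\xi+\int_0^tR(t-s)\big(L_\Lambda x_s+K_\Lambda u_s+f(s)\big)\,ds,\qquad t\ge0 .
\]
It is the only function, continuous on $\R_+$ and with $x_0=\varphi$, that satisfies this formula.
\end{theorem}

\begin{proof}
The operators $P(t):=A(1\ast R)(t)$ are bounded by the closed graph theorem. By Definition \ref{def:mild}, they are strongly continuous in $t$, and $R=I+P+a\ast P$. Let $g\in L^p_{loc}(\R_+,X)$ and $x:=R(\cdot)\xi+R\ast g$. Since $A$ is closed, $q=A(1\ast x)$ exists and equals the continuous function $P(\cdot)\xi+P\ast g$. Consequently,
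\[
x=\xi+q+a\ast q+1\ast g .
\]
By Lemma \ref{lem:key}, applied on bounded intervals with $L=0$ and $K=0$, this equation has no other solution. Therefore \eqref{mild} is equivalent to $x=R(\cdot)\xi+R\ast(\bL x+\bK u+f)$. Now apply Lemma \ref{lem:delay}.
\end{proof}

\section{Spectral theory}\label{sec:4}

The spectrum of $\fA_L$ is found by eliminating the last two components. This is the usual method for Volterra and delay equations taken separately, see \cite{BP} and \cite[Section 5]{KMN}.

\begin{theorem}\label{thm:spec}
Assume {\rm(A1)} and {\rm(A2)}. If $\operatorname{Re}\la>0$, then
\[
\la\in\rho(\fA_L)\quad\Longleftrightarrow\quad\la\in\rho\big((1+\hat a(\la))A+Le_\la\big),
\]
where the operator on the right has domain $D(A)$.
\end{theorem}

\begin{proof}
Consider the equation $(\la-\fA_L)(\xi,f,\varphi)=(\xi_1,f_1,\varphi_1)$. Given $\xi\in D(A)$, its last two rows and the condition $\varphi(0)=\xi$ are equivalent to
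\[
f=\big(\la-\tfrac{d}{ds}\big)^{-1}\big(f_1+a(\cdot)A\xi\big),\qquad
\varphi=e_\la\xi+(\la-Q)^{-1}\varphi_1 .
\]
Then $f(0)=\hat f_1(\la)+\hat a(\la)A\xi$, and the first row becomes
\[
\big(\la-(1+\hat a(\la))A-Le_\la\big)\xi=\xi_1+\hat f_1(\la)+L(\la-Q)^{-1}\varphi_1 .
\]
The right-hand side runs through all of $X$. Hence $\la-\fA_L$ is bijective if and only if the operator on the left maps $D(A)$ bijectively onto $X$.
\end{proof}

\section{The delay system as a regular Salamon--Weiss system}\label{sec:5}

Define $J\in\cL(U,\cZ)$ by $Jb:=(0,0,0,e_0b)$, so that $GJ=I$. The control and observation operators are
\[
\tB:=(\fA_m-\tA_{-1})J\in\cL(U,\tX_{-1}),\qquad
\tC(\xi,f,\varphi,\psi):=C\varphi+D\psi .
\]
Here $\tC$ is defined whenever $\varphi$ and $\psi$ are continuous. By Lemma \ref{lem:closed}, its restriction to $D(\tA)$ belongs to $\cL(D(\tA),Y)$. We can now prove the second main result.

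\begin{theorem}\label{thm:reg}
Assume {\rm(A1)} and {\rm(A2)}. Then $\tB$ and $\tC$ are admissible for $\tA$, and the triple $(\tA,\tB,\tC)$ is regular on $\tX,U,Y$ with feedthrough zero. It represents \eqref{system} in the following sense. For all $w^0\in\tX$ and $u\in L^p_{loc}(\R_+,U)$, the state $w(t)=(x(t),v(t),x_t,u_t)$ of Proposition \ref{prop:state} and the output $y$ of \eqref{system} satisfy
\begin{align}
w(t)&=\tT(t)w^0+\int_0^t\tT_{-1}(t-s)\tB u(s)\,ds&&\text{for all }t\ge0,\label{state}\\
y(t)&=C_\Lambda x_t+D_\Lambda u_t=\tC_\Lambda w(t)&&\text{for a.e. }t\ge0.\label{output}
\end{align}
\end{theorem}

\begin{proof}
\emph{The state.} For $z\in\cZ$ we have $z-JGz\in D(\tA)$, and hence $\fA_mz=\tA_{-1}z+\tB Gz$. So \eqref{boundary} gives
\[
w=w^0+\tA_{-1}(1\ast w)+1\ast\tB u .
\]
Now (F1), applied in $\tX_{-1}$, yields \eqref{state}. Since $w(t)\in\tX$, the operator $\tB$ is admissible.

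\emph{Well-posedness.} Suppose that $w^0\in D(\tA)$ and that $u$ is continuous on $\R_+$ with $u(0)=0$. Then $x$ and $u$ are continuous on $[-r,\infty)$, so $y(t)=\tC w(t)$. Conditions (ii) and (iii) of Definition \ref{def:reg} are therefore the cases $u=0$ and $w^0=0$ of \eqref{estimate}. By the same estimate, the extension of $\F$ to $L^p$ is the map $u\mapsto y$ for $w^0=0$.

\emph{Regularity.} Let $w^0=0$ and $u(t)=b$ for $t\ge0$. Then $x$ is continuous on $[-r,\infty)$ and vanishes on $[-r,0]$, so $Cx_t\to0$ as $t\to0$. By \eqref{int-history}, $\int_0^\tau u_s\,ds$ is the function $\theta\mapsto\max(\tau+\theta,0)\,b$. Hence \eqref{delay} gives, for $0<\tau\le r$,
\[
\Big\|\frac1\tau\int_0^\tau y(t)\,dt\Big\|\le\sup_{0\le t\le\tau}\|Cx_t\|+|\mu^D|([-\tau,0])\,\|b\|,
\]
and the right-hand side tends to $0$ with $\tau$.

\emph{The output.} Let $w^0$ and $u$ be arbitrary. The first equality in \eqref{output} is Lemma \ref{lem:delay}. Let $\xi_\la$ be the first component of $\la(\la-\tA)^{-1}w(t)$, so that $\xi_\la\to x(t)$ as $\la\to+\infty$. Solving the last two rows of the resolvent equation, we find
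\[
\tC\la(\la-\tA)^{-1}w(t)=Ce_\la\xi_\la+C\la(\la-Q)^{-1}x_t+D\la(\la-Q)^{-1}u_t .
\]
The first term tends to $0$ by \eqref{Mela}. For almost every $t$, the other two tend to $C_\Lambda x_t$ and $D_\Lambda u_t$. Thus $w(t)\in D(\tC_\Lambda)$ for these $t$, and \eqref{output} holds.
\end{proof}

\begin{remark}
The mild solution depends linearly on $(w^0,u)$. So \eqref{estimate} shows that it is the limit, uniformly on bounded intervals of $\R_+$, of solutions with smooth data and inputs. This recovers \cite[Proposition 5.1]{EHB}.
\end{remark}

\end{document}
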